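\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\vt}{\vartheta}
\newcommand{\head}[1]{\bigskip\noindent\textit{#1}\par\medskip}

\begin{document}

\begin{center}
\Large\bf On functional logistic regression:\\ optimal root-$n$ estimation without smoothness
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the functional logistic model based on a reproducing kernel Hilbert space (RKHS), the maximum likelihood estimator of the slope function $\beta$ typically does not exist. We study how well $\beta$ can be estimated when it is only known to belong to the RKHS. First, we prove a local asymptotic minimax bound under a moment condition on the regressor. In infinite dimension it is strictly larger than the Cram\'er--Rao bound. Second, we show that the new bound is exact for a class of regressors that includes Gaussian processes and diffusions with constant volatility and unknown nonlinear drift. It is attained by maximum likelihood on a data-driven grid, with one extra parameter in the link function. For every $\beta\ne0$, the estimator satisfies a central limit theorem in $C[0,1]$ at rate $\sqrt n$, jointly with estimators of the intercept, the RKHS norm of $\beta$ and the optimal prediction error. It requires no smoothness or sparsity of $\beta$, and it does not use the law of the regressor.
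\end{abstract}

\section{Introduction: statement of the problem}

\head{The RKHS logistic model}

Let $Y\in\{0,1\}$ be a response, and let $X$ be a random function on $[0,1]$ with mean $m$ and covariance $K$. Berrendero, Bueno-Larraz and Cuevas \cite{BBC} proposed the model
\begin{equation}\label{model}
\mathbb P(Y=1\mid X)=\sigma(\eta),\qquad \eta=\beta_0+\langle\beta,X\rangle_K,\qquad \sigma(x)=\frac1{1+e^{-x}}.
\end{equation}
The slope $\beta$ lies in the RKHS $\mathcal H(K)$, and $\langle\beta,X\rangle_K$ is the centred random variable that Lo\`eve's isometry associates with it. The model contains the usual $L^2$ model and all impact point models. It is shown in \cite{BBC} that the maximum likelihood estimator (MLE) almost surely fails to exist for Brownian-like regressors, and fails to exist with probability tending to one for nondegenerate Gaussian ones. This leaves open how accurately $\beta$ can be estimated, and what should replace the MLE.

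Approximations of $\beta$ based on finitely many points can converge arbitrarily slowly, and no estimator has a uniform rate in the RKHS norm (Remark~\ref{norate}). We will see that, nevertheless, all of
\begin{equation}\label{params}
\beta_0=\E\eta,\qquad \beta(t)=\Cov(X(t),\eta),\qquad v=\|\beta\|_K^2=\Var\eta,\qquad S=\E\sigma'(\eta)
\end{equation}
can be estimated at the parametric rate, and we will find the best possible asymptotic variance. Note that $S=\E(Y-\sigma(\eta))^2$ is the smallest mean squared error of any predictor of $Y$.

\head{Preliminaries and notation}

We assume that $m$ and the paths of $X$ are continuous, and that $\Var(X(t)-X(s))\le C|t-s|^{2\alpha}$ for some $\alpha>0$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, $\|\cdot\|=\|\cdot\|_2$, and $\wto$ for weak convergence in $L^2$. The letter $N$ denotes a standard normal variable, and $h(x)=\frac12-\sigma(x)$, so that $\sigma''=2h\sigma'$.

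Let $\A$ be the closed span in $L^2$ of $1$ and the variables $X(t)$. Model \eqref{model} says exactly that $\eta\in\A$. For $p$ a power of two, put $T_p=\{0,1/p,\dots,1\}$, let $\A_p$ be the span of $1$ and $\{X(t):t\in T_p\}$, and let $\Pi_p$ be the orthogonal projection onto $\A_p$. These spaces increase, and their union is dense in $\A$. The following condition is in force throughout.

\begin{assumption}[M]
For each $r<\infty$ there is $L_r$ such that $\|U\|_r\le L_r\|U\|$ for all $U\in\A$.
\end{assumption}

We will use the following fact several times. If $\omega>0$ is a fixed random variable and $U$ ranges over a set on which $\|U\|_4\le C\|U\|$, then, for some $c>0$,
\begin{equation}\label{PZ}
\E[\omega|U|]\ge c\|U\|.
\end{equation}
Indeed, $\mathbb P(|U|\ge\|U\|/2)\ge c_0>0$ by the Paley--Zygmund inequality, while $\mathbb P(\omega<\epsilon)\le c_0/2$ for small $\epsilon$.

The data are $n$ independent copies of $(X,Y)$. We write $P$ for the integral over one observation, with any estimated quantities held fixed, and $P_n$, $\Var_n$, $\Cov_n$ for empirical moments. Constants $c,C$ may depend on the law of $X$ and on $\eta$, but not on $n$ or $p$.

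\head{A likelihood with one more parameter}

Write $\eta=V+Z$ with $V=\Pi_p\eta$. Ordinary logistic regression on the grid ignores $Z$, whose variance $\tau$ can be far larger than $n^{-1/2}$ for every usable $p$. For many processes, however, $Z$ is nearly normal and nearly independent of $X(T_p)$. Then $\mathbb P(Y=1\mid X(T_p))$ is close to $q(V,\tau)$, where
\[
q(x,\tau)=\E\,\sigma(x+\sqrt\tau N),\qquad 0\le\tau\le1 .
\]
So everything the grid misses is summarized by one number, which can be estimated. To keep $\tau=0$ away from the boundary, we put $q(x,\tau)=\sigma(x+\tau h(x))$ for $-1\le\tau<0$.

Let $\hat\vt=(\hat V,\hat\tau)$ be a measurable maximizer of $P_n\Lambda_\vt$ over $\vt=(V,\tau)\in\A_p\times[-1,1]$, where
\[
\Lambda_\vt=Y\log q(\vt)+(1-Y)\log(1-q(\vt)).
\]
This is a binary regression of $Y$ on $X(T_p)$ with an intercept. If there is no maximizer, we put $\hat\vt=0$. Our estimators are
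\begin{equation}\label{est}
\begin{gathered}
\hat\beta_0=P_n\hat V,\qquad \hat v=\Var_n\hat V+\hat\tau,\qquad \hat S=P_n\,\partial_xq(\hat\vt),\\
\hat\beta(t)=\Cov_n\Big(X(t),\ \hat V+\frac{Y-q(\hat\vt)}{\hat S}\Big),\qquad t\in[0,1].
\end{gathered}
\end{equation}

\head{Related literature}

Rates and inference for generalized functional regression in the $L^2$ model are developed in \cite{MS,DPZ,SC}, under conditions on the smoothness of the slope or on its truncation error. Models with finitely many impact points are treated in \cite{LM,Poss}, and from a Bayesian RKHS viewpoint in \cite{BCC}.

For $d$ Gaussian covariates, the existence and accuracy of the MLE are described in \cite{CS,CLM}. The closest estimation results are those of Chen, Liu and Mukherjee \cite{ChLM} and Kong and Valiant \cite{KV}. The former obtain root-$n$ moment estimators of coefficients and signal strength for $d$ proportional to $n$, assuming a known covariance, or a Gaussian design with $d<cn$. The latter estimate the optimal classification error for Gaussian designs, with a sample size that is sublinear in $d$ but grows with it. Here $d=\infty$, the law of $X$ is unknown and need not be Gaussian, and the optimal constant is identified.

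Several ingredients are classical. Omitted covariates attenuate logistic coefficients \cite{GWP}, and the shape of the logistic link can identify the variance of a normal error \cite{Ku}. The score for $\tau$, with its $n^{-1/4}$ scale, is the overdispersion score of \cite{Cox,Che}. The role of weak limits in estimation goes back to Le Cam and Schwartz \cite{LS}. Ritov and Bickel \cite{RB} showed that an information bound can be unattainable without smoothness. In their examples no polynomial rate is attainable, whereas here the rate $\sqrt n$ survives and a different bound is exact. Our expansion of the likelihood equations follows the sieve methods of \cite{Por,Shen}.

\head{Plan of the paper}

Section~\ref{sec:lower} proves the lower bound (Theorem~\ref{lower}). Section~\ref{sec:exist} describes the class of regressors and shows that $\hat\vt$ exists (Theorem~\ref{rate}). Section~\ref{sec:clt} establishes asymptotic normality (Theorem~\ref{clt}). Section~\ref{sec:practice} chooses $p$ from the data and gives the main result: the estimators \eqref{est} attain the lower bound at every $\beta\neq0$ (Theorem~\ref{main}).

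\section{The information bound: the effect of infinite dimension}\label{sec:lower}

Let $\W$ be the set of all weak limits of $Z_j^2$, for sequences $Z_j\in\A$ with $Z_j\wto0$. By (M), such sequences are bounded in every $L^r$. The set $\W$ is a convex cone. Indeed, given two such sequences, $Z_jZ'_l\wto0$ as $l\to\infty$ for each $j$. By separability we can choose $l(j)\ge j$ with $Z_jZ'_{l(j)}\wto0$, and then $(Z_j+Z'_{l(j)})^2$ converges weakly to the sum of the two limits. If $K$ has finite rank, $\W=\{0\}$. Otherwise, a subsequence of an orthonormal sequence produces $w\in\W$ with $\E w=1$.

To each parameter $\psi$ in \eqref{params} we attach a variable $\varphi_\psi$ and a linear form $\lambda_\psi$:
\[
\begin{array}{c|c|c}
\psi&\varphi_\psi&\lambda_\psi(A,w)\\\hline
\beta_0&\eta&\E A\\
\beta(t)&(X(t)-m(t))(\eta-\beta_0)&\Cov(X(t),A)\\
v&(\eta-\beta_0)^2&2\Cov(\eta,A)+\E w\\
S&\sigma'(\eta)&\E[\sigma''(\eta)A+\tfrac12\sigma'''(\eta)w]
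\end{array}
\]
This notation extends to finite linear combinations of the parameters. With $0/0=0$, define
\begin{equation}\label{bound}
s^2(\psi)=\Var\varphi_\psi+\sup_{A\in\A,\ w\in\W-\W}\ \frac{\lambda_\psi(A,w)^2}{\E[\sigma'(\eta)(A+h(\eta)w)^2]} .
\end{equation}
Let $s_0^2(\psi)$ be the same expression with $w=0$. This is the Cram\'er--Rao bound, and it is finite by \eqref{PZ}.

Let $\mathcal N_n(M,\delta)$ be the set of laws of $(X,Y)$ obtained by making two changes. The law of $X$ is multiplied by $1+k(X)/\sqrt n$, with $\E k=0$ and $|k|\le M$, and $\eta$ is replaced by some $\eta'\in\A$ with $\|\eta'-\eta\|\le\delta$. For $n>4M^2$ the first change does not alter $\A$, so all these laws satisfy model \eqref{model}. A \emph{loss} is a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$.

\begin{theorem}\label{lower}
Assume \emph{(M)}.

(a) For every loss $\ell$ and every sequence of estimators $\tilde\psi_n$,
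\[
\sup_M\ \liminf_{n\to\infty}\ \sup_{Q\in\mathcal N_n(M,Mn^{-1/4})}\E_Q\,\ell\big(\sqrt n(\tilde\psi_n-\psi(Q))\big)\ \ge\ \E\,\ell(s(\psi)N).
\]
The right side is read as $\sup\ell$ if $s(\psi)=\infty$.

(b) If $K$ has infinite rank, then $s(\psi)>s_0(\psi)$ for at least one of the parameters $\beta_0$, $v$, $\beta(t)$.

(c) If, in addition, $X$ is Gaussian and $\beta\ne0$, the inequality in (b) holds for $v$ and for every $\beta(t)\ne0$.
\end{theorem}

\begin{proof}
Write $h=h(\eta)$.

(a) Fix $A\in\A$, $w=w_+-w_-$ with $w_\pm\in\W$, and a bounded centred $k$. Put
\[
c_1=\E[k\varphi_\psi]+\lambda_\psi(A,w),\qquad J=\E k^2+\E[\sigma'(\eta)(A+hw)^2].
\]
The supremum of $c_1^2/J$ over all choices with $J>0$ is $s^2(\psi)$. It is therefore enough to obtain the bound $\E\ell(c_1N/\sqrt J)$.

Fix $a>0$ and $|u|\le a$. Then $w_u=(a+u)w_++(a-u)w_-\in\W$, so there are $Z_j\in\A$ with $Z_j\wto0$ and $Z_j^2\wto w_u$. Let $Q_{n,u,j}$ be the law with density $1+uk/\sqrt n$ for $X$ and with predictor
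\[
\eta+\delta_{n,j},\qquad \delta_{n,j}=n^{-1/2}uA+n^{-1/4}Z_j .
\]
For large $j$ it belongs to $\mathcal N_n(M,Mn^{-1/4})$, with $M$ independent of $n$ and $u$.

Put $\bar\delta_{n,j}=\delta_{n,j}1\{|\delta_{n,j}|\le1\}$. By (M), $\mathbb P(|\delta_{n,j}|>1)\le Cn^{-2}$, so this truncation changes the law of the sample by $O(1/n)$ in total variation. Since $|\sigma'''(x+z)|\le C\sigma'(x)$ for $|z|\le1$,
\[
\sigma(\eta+\bar\delta_{n,j})-\sigma(\eta)=\sigma'(\eta)\big(\delta_{n,j}+h\delta_{n,j}^2+O(|\delta_{n,j}|^3)\big).
\]
Now keep $n$ fixed and let $j\to\infty$. The term linear in $Z_j$ vanishes in the weak limit. Along a subsequence,
\[
\sigma(\eta+\bar\delta_{n,j})\wto\sigma(\eta)+n^{-1/2}\sigma'(\eta)G_n,\qquad \|G_n-uA-hw_u\|\le Cn^{-1/4}.
\]
Let $Q_{n,u}$ be the law with this limit as regression function and with the same law of $X$ as $Q_{n,u,j}$. The conditional likelihoods of the $n$ labels are bounded by one. They converge weakly to the conditional likelihood under $Q_{n,u}$, as one sees by testing against product functions. Hence the expectation of every bounded statistic converges.

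Expanding \eqref{params} in the same way shows that, along a further subsequence, $\psi(Q_{n,u,j})$ tends to
\[
\psi+n^{-1/2}\big(c_0+uc_1+O(n^{-1/4})\big),\qquad c_0=\lambda_\psi(0,a(w_++w_-)).
\]
As $\ell$ is uniformly continuous, the maximal risk over $\mathcal N_n(M,Mn^{-1/4})$ is, for each $u$, at least
\begin{equation}\label{transfer}
\E_{Q_{n,u}}\ell\big(\sqrt n(\tilde\psi_n-\psi)-c_0-uc_1\big)-o(1).
\end{equation}

The density of $Q_{n,u}$ with respect to the original law is
\[
(1+n^{-1/2}uk)\big(1+n^{-1/2}(Y-\sigma(\eta))G_n\big)=1+n^{-1/2}\big(\zeta_0+u\zeta_1+o_{L^2}(1)\big).
\]
Here $\zeta_0$ does not depend on $u$, and $\zeta_1=k+(Y-\sigma(\eta))(A+hw)$ has variance $J$. So the experiments $(Q_{n,u}^n:|u|\le a)$ are locally asymptotically normal, and they converge to the experiment of observing $u+N/\sqrt J$.

By the H\'ajek--Le Cam theorem (see \cite{LC} and \cite[Ch.~8--9]{vdV}), the lower limit of the maximum of \eqref{transfer} over a finite set of values of $u$ is at least the minimax risk for $c_1u$ over that set in the limit experiment. The supremum of these minimax risks over $a$ and over finite sets is $\E\ell(c_1N/\sqrt J)$.

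(b) Take $w\in\W$ with $\E w=1$. Let $A_w$ be the projection of $hw$ onto $\A$ for the inner product with weight $\sigma'(\eta)$; by \eqref{PZ}, $\A$ is complete for it. Orthogonality gives
\begin{equation}\label{gap}
s^2(\psi)\ge s_0^2(\psi)+\frac{\lambda_\psi(-A_w,w)^2}{\E[\sigma'(\eta)(hw-A_w)^2]} .
\end{equation}
If $A_w\ne0$, the numerator is nonzero for $\beta_0$ or for some $\beta(t)$. If $A_w=0$, it equals one for $v$.

(c) Independent standard normal $Z_j$ give $w=1$. The centred elements of $\A$ orthogonal to $\eta$ are independent of $\eta$, so $A_1=h_0+h_1(\eta-\beta_0)$ for some constants $h_0,h_1$. We have $h_1<0$, because it is a weighted least squares slope of a strictly decreasing function. Thus $\lambda_\psi(-A_1,1)$ equals $-h_1\beta(t)$ for $\psi=\beta(t)$, and $1-2h_1v>0$ for $\psi=v$.
\end{proof}

\head{Comments on Theorem \ref{lower}}

The non-existence of the MLE is accompanied by a real loss of information. In infinite dimension, no estimator has, locally uniformly, the joint limit law that classical theory would assign to the MLE. A rapidly oscillating perturbation of the slope cannot be seen in the data at first order. Its square can be seen, and it acts as a nuisance parameter.

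\begin{remark}\label{norate}\normalfont
If $K$ has infinite rank, no uniform rate is possible in the RKHS norm, even locally. Let $Z_j\in\A$ be centred and orthonormal, and let $\tilde\eta$ be any estimator of $\eta$. For every sample, $\liminf_j\|\tilde\eta-\eta-\delta Z_j\|\ge\delta$. The conditional likelihoods are bounded by one, so dominated convergence applies. For each $n$, the probability of an error at most $\delta/2$ under the predictor $\eta+\delta Z_j$ therefore tends to zero as $j\to\infty$.
\end{remark}

\section{The modified likelihood: validity conditions and existence}\label{sec:exist}

The next condition says that the part of $X$ missed by the grid approximately obeys Gaussian integration by parts.

\begin{assumption}[FG, fine-scale Gaussianity]
The kernel $K$ has infinite rank, and every nonconstant element of $\A$ is essentially unbounded above and below. Moreover, there is $L$ such that
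\begin{equation}\label{FG}
\big|\E[Z'f]-\E[ZZ']\,\E[\partial_zf]\big|\le\frac Lp\,\|Z'\|\,\big(\|f\|+\|Z\|\,\|\partial_zf\|\big)
\end{equation}
for all $p$, all $Z,Z'\in\A$ orthogonal to $\A_p$, and all square integrable $f=f(X(T_p),Z)$, where $f(x,z)$ is Borel and continuously differentiable in $z$ with bounded derivative.
\end{assumption}

\begin{proposition}\label{examples}
Conditions \emph{(M)} and \emph{(FG)} hold in both of the following cases.

(a) $X$ is Gaussian and $K$ has infinite rank.

(b) $dX(t)=b(t,X(t))\,dt+dB(t)$ and $X(0)=0$, where $B$ is a Brownian motion and $b\in C^{1,2}$ is a deterministic or random drift, independent of $B$, such that $\sup(|b|+|\partial_tb|+|\partial_xb|+|\partial_x^2b|)$ has moments of all orders.
\end{proposition}

Case (b) includes smooth random curves with an unknown non-Gaussian law, observed in Brownian noise.

\begin{proof}
(a) The pair $(Z,Z')$ is Gaussian and independent of $X(T_p)$, so the left side of \eqref{FG} vanishes. The other requirements are immediate.

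(b) Write $|\cdot|_2$ for the norm of $L^2[0,1]$. For absolutely continuous $e$ with $e(0)=0$ and $|\dot e|_2<\infty$, put
\[
U_e=\int_0^1\dot e\,dX,\qquad \delta_e=\int_0^1\big(\dot e(t)-e(t)\,\partial_xb(t,X(t))\big)\,dB(t).
\]
Both have $L^r$ norm at most $C_r|\dot e|_2$. Conditionally on $b$, Girsanov's theorem gives
\[
\E\Big[F(X+\epsilon e)\exp\Big(-\int u_\epsilon\,dB-\frac12\int u_\epsilon^2\,dt\Big)\Big]=\E F(X),
\]
where $u_\epsilon=\epsilon\dot e+b(t,X)-b(t,X+\epsilon e)$. The exponential is differentiable in $L^2$ at $\epsilon=0$, with derivative $-\delta_e$. For square integrable $F$ with a bounded derivative $\partial_eF$ in the direction $e$, we obtain Bismut's formula \cite{Bis},
\begin{equation}\label{bismut}
\E[F\delta_e]=\E[\partial_eF].
\end{equation}
Taking $F=U_e$ gives $\Cov(U_e,\delta_e)=|\dot e|_2^2$, so $\Var U_e\ge c|\dot e|_2^2$. Hence $\A$ consists of the variables $a+U_e$, and (M) holds. The law of $X$ is equivalent to Wiener measure, which gives the required unboundedness.

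Suppose now that $e$ and $e_1$ vanish on $T_p$. Then $|e|_2\le|\dot e|_2/p$. Integration by parts and It\^o's formula give
\[
U_e-\delta_e=-\int_0^1 e\,\big(\partial_tb+b\,\partial_xb+\tfrac12\partial_x^2b\big)(t,X(t))\,dt .
\]
A shift along $e$ leaves $X(T_p)$ unchanged. So, for $f=f(X(T_p),U_{e_1})$, formula \eqref{bismut} yields
\begin{equation}\label{steinB}
\Big|\E[U_ef]-\E[\partial_zf]\int\dot e\,\dot e_1\Big|\le C|\dot e|_2\|f\|/p .
\end{equation}
Taking $f=\Pi_pU_e$ gives $\|\Pi_pU_e\|\le C|\dot e|_2/p$. Taking $f=U_{e_1}$ gives $|\E[U_eU_{e_1}]-\int\dot e\,\dot e_1|\le C|\dot e|_2|\dot e_1|_2/p$.

After subtracting piecewise linear interpolants, any $Z',Z\in\A$ orthogonal to $\A_p$ can be written as $Z'=U_e-\Pi_pU_e$ and $Z=U_{e_1}-\Pi_pU_{e_1}$, with $e,e_1$ vanishing on $T_p$. Since $\dot e$ is orthogonal to the step functions of the grid, $\|Z'\|\ge c|\dot e|_2$, and likewise for $Z$. Now \eqref{FG} follows from \eqref{steinB} and the two bounds after it.
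\end{proof}

From now on we assume (FG). We need four lemmas. Put $g=\log(q/(1-q))$, and give $\A\times\R$ the norm $\|(A,\kappa)\|=(\|A\|^2+\kappa^2)^{1/2}$.

\begin{lemma}\label{link}
On $\R\times[-1,1]$, the functions $g$, $q$ and $\partial_xq$ have bounded Lipschitz gradients. Moreover $g(x,0)=x$, $\nabla g(x,0)=(1,h(x))$, $\partial_xg>0$ and $|\partial_\tau g|\le\frac12$. Finally, $g(x,\tau)-x\to\mp\tau/2$ as $x\to\pm\infty$.
\end{lemma}

\begin{proof}
We have $|\sigma^{(j)}|\le C_j\sigma'$ for $j\ge1$, with $C_2=1$. For $\tau\ge0$ we have $\partial_\tau q=\frac12\partial_x^2q$, and $0<\partial_xq\le q(1-q)$ by Jensen's inequality. So every derivative of $q$ of positive order is $O(q(1-q))$. It follows that all derivatives of $g$ of positive order are bounded, and that $|\partial_\tau g|\le\frac12$. These properties are clear for $\tau\le0$. The two definitions of $g$ and their first $\tau$-derivatives agree at $\tau=0$ for every $x$, which gives the Lipschitz claims.

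For $\tau\geq0$, the limits follow because $g$ is odd in $x$ and $e^{-x}q(x,\tau)\to e^{\tau/2}$ as $x\to-\infty$. For $\tau<0$ they follow from the definition.
\end{proof}

\begin{lemma}\label{approx}
We have $\W=[0,\infty)$. Moreover, let $V\in\A_p$, let $Z\in\A$ be orthogonal to $\A_p$ with $\tau=\|Z\|^2\le1$, and let $F\in\A$. Then, for $j=0,1$,
\begin{align}
\big\|\E[\sigma^{(j)}(V+Z)\mid X(T_p)]-\partial_x^jq(V,\tau)\big\|&\le C\sqrt\tau/p,\label{ap1}\\
\big|\E[F(\sigma(V+Z)-q(V,\tau))]-\E[FZ]\,\E\sigma'(V+Z)\big|&\le C\|F\|\sqrt\tau/p.\label{ap2}
\end{align}
\end{lemma}

\begin{proof}
Let $Z_j\wto0$ and $Z_j^2\wto w$, and let $k$ be a bounded function of $X(T_p)$. As $\|\Pi_pZ_j\|\to0$, we may assume that $Z_j$ is orthogonal to $\A_p$. Applying \eqref{FG} with $Z=Z'=Z_j$ and $f=kZ_j$ gives, in the limit, $|\Cov(k,w)|\le2L\|k\|_\infty\E w/p$. Keep $k$ fixed and refine the grid. It follows that $w$ is constant, and the infinite rank gives $\W=[0,\infty)$.

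For \eqref{ap1}, put $\phi=\sigma^{(j)}$. The Ornstein--Uhlenbeck solution of Stein's equation,
\[
f_x(z)=\int_0^1\E\,\phi'\big(x+sz+\sqrt{(1-s^2)\tau}\,N\big)\,ds,
\]
satisfies $zf_x(z)-\tau f_x'(z)=\phi(x+z)-\partial_x^jq(x,\tau)$. Both $f_x$ and $f_x'$ are bounded by absolute constants. Apply \eqref{FG} with $Z'=Z$ and $f=kf_V(Z)$, and take the supremum over $\|k\|\le1$.

For \eqref{ap2}, the contribution of $\Pi_pF$ is controlled by \eqref{ap1}. For $Z'=F-\Pi_pF$, apply \eqref{FG} to $f=\sigma(V+Z)-q(V,\tau)$, which has $\|f\|\le\sqrt\tau$.
\end{proof}

\begin{lemma}\label{curv}
Let $\beta\ne0$. The form
\[
I\big((A,\kappa),(A',\kappa')\big)=\E\big[\sigma'(\eta)(A+\kappa h(\eta))(A'+\kappa'h(\eta))\big]
\]
is coercive on $\A\times\R$. For each $R$ there are $c,\delta>0$ such that $\|q(\vt)-q(\vt')\|_1\ge c\|\vt-\vt'\|$ for all $\vt,\vt'\in\A\times[-1,1]$ with $\|\vt\|\le R$ and $\|\vt'-(\eta,0)\|\le\delta$.
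\end{lemma}

\begin{proof}
The variable $h(\eta)$ is bounded and nonconstant, so it lies outside the closed space $\A$. Hence $\|A+\kappa h(\eta)\|\ge c\|(A,\kappa)\|$. By (M) and \eqref{PZ},
\begin{equation}\label{L1}
\E\big[\sigma'(\eta)|A+\kappa h(\eta)|\big]\ge c\|(A,\kappa)\| .
\end{equation}
This implies coercivity.

If the second claim fails, there are a bounded sequence $\vt_j=(V_j,\tau_j)$ and a sequence $\vt_j'\to(\eta,0)$ with $\|q(\vt_j)-q(\vt_j')\|_1<\|\vt_j-\vt_j'\|/j$. Then $q(\vt_j)\to\sigma(\eta)$ in $L^1$. Along a subsequence, $\tau_j\to\tau$ and $g(V_j,\tau)\to\eta$ almost surely. Since $g(\cdot,\tau)$ is a homeomorphism of $\R$, $V_j$ converges almost surely to some $V$ with $g(V,\tau)=\eta$. By (M) the convergence also holds in $L^2$, so $V\in\A$.

Now $\eta-V=g(V,\tau)-V$ is a bounded element of $\A$, hence a constant. So $V$ is unbounded in both directions, and the limits in Lemma~\ref{link} force $\tau=0$ and $V=\eta$. Thus $\vt_j\to(\eta,0)$. Writing $\vt_j-\vt_j'=(A_j,\kappa_j)$ and using that $\nabla q$ is Lipschitz, we get
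\[
\big\|q(\vt_j)-q(\vt_j')-\sigma'(\eta)(A_j+\kappa_jh(\eta))\big\|_1=o(\|\vt_j-\vt_j'\|).
\]
This contradicts \eqref{L1}.
\end{proof}

\begin{lemma}\label{emp}
Let $\phi(y,x,\tau)$ be Lipschitz in $(x,\tau)$, and let $F\in\A$, $\vt'\in\A_p\times[-1,1]$ and $r\ge2$. With the supremum taken over $\vt\in\A_p\times[-1,1]$,
\[
\Big\|\sup_{\|\vt-\vt'\|\le\rho}\big|(P_n-P)[F(\phi(Y,\vt)-\phi(Y,\vt'))]\big|\Big\|_r\le C_{r,\phi}\,\|F\|\,\rho\sqrt{p/n}.
\]
\end{lemma}

\begin{proof}
We use standard facts from \cite{LT}. By symmetrization, it is enough to bound $n^{-1}\sup_\vt|G_\vt|$, where
\[
G_\vt=\sum_i\gamma_iF_i\big(\phi(Y_i,V_i,\tau)-\phi(Y_i,V_i',\tau')\big).
\]
The $\gamma_i$, and the $\gamma_i'$ below, are independent standard normal variables. Given the data, the increments of $G$ are dominated in $L^2$ by those of
\[
C\sum_iF_i\big(\gamma_i(V_i-V_i')+\gamma_i'(\tau-\tau')\big).
\]
Let $\xi$ be the vector formed by an orthonormal basis of $\A_p$; it has at most $p+2$ entries. We have $G_{\vt'}=0$. The Sudakov--Fernique inequality and the equivalence of moments of Gaussian suprema therefore bound the conditional $L^r$ norm of $\sup|G_\vt|$ by $C\rho\,(\sum_iF_i^2(|\xi_i|^2+1))^{1/2}$. By Minkowski's inequality and (M), this has $L^r$ norm at most $C\rho\|F\|\sqrt{np}$.
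\end{proof}

To obtain local uniformity, we let the true predictor be any sequence $\eta_n\to\eta$ in $\A$. The law of $X$ is fixed, and the limit $\eta$ has slope $\beta\ne0$. Put
\[
V_*=\Pi_p\eta_n,\quad Z=\eta_n-V_*,\quad \tau_p=\|Z\|^2,\quad \vt_*=(V_*,\tau_p),\quad q_*=q(\vt_*).
\]
If $p\to\infty$, then $\vt_*\to(\eta,0)$.

\begin{theorem}\label{rate}
Assume \emph{(M)}, \emph{(FG)} and $\beta\ne0$. If $p\to\infty$ and $p/n\to0$, then $P_n\Lambda_\vt$ has a maximizer with probability tending to one, and
\[
\|\hat\vt-\vt_*\|=O_P\big(\sqrt{p/n}+\sqrt{\tau_p}/p\big).
\]
\end{theorem}

\begin{proof}
Since $|g(x,\tau)-x|\le\frac12$, we have $-\Lambda_\vt\ge((1-2Y)V)_+-\frac12$. By \eqref{PZ}, for large $n$,
\[
P((1-2Y)V)_+\ge\E[\sigma'(\eta_n)|V|]\ge c\|V\| .
\]
By Lemma~\ref{emp} and homogeneity, with probability tending to one we have $-P_n\Lambda_\vt\ge c\|V\|/2-\frac12$ for all $\vt$. As $-\Lambda_0=\log2$, maximizers then exist and lie in a fixed ball.

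Recall that $\Lambda_\vt=Yg(\vt)-\log(1+e^{g(\vt)})$. Writing KL for the Kullback--Leibler divergence between Bernoulli laws, on that ball we have
\begin{align*}
P(\Lambda_{\vt_*}-\Lambda_\vt)&=\E\,\mathrm{KL}(q_*,q(\vt))+\E[(Y-q_*)(g(\vt_*)-g(\vt))]\\
&\ge c\|\vt-\vt_*\|^2-C\|\vt-\vt_*\|\sqrt{\tau_p}/p ,
\end{align*}
by Pinsker's inequality, Lemma~\ref{curv} and \eqref{ap1}. Let $\rho\ge C'\sqrt{\tau_p}/p$, with $C'$ large. A maximizer in the ball with $\rho\le\|\hat\vt-\vt_*\|\le2\rho$ must satisfy $(P_n-P)(\Lambda_{\hat\vt}-\Lambda_{\vt_*})\ge c\rho^2/2$. By Lemma~\ref{emp}, this has probability at most $C\sqrt{p/n}/\rho$. Summing over dyadic values of $\rho$ completes the proof.
\end{proof}

\section{Asymptotic normality: the whole slope function}\label{sec:clt}

By Lemma~\ref{approx}, each $\lambda_\psi$ is a bounded linear form on $\A\times\R$. By Lemma~\ref{curv}, any such form $\lambda$ equals $I(\cdot,u_\lambda)$ for a unique $u_\lambda=(A_\lambda,\kappa_\lambda)$. Put $D_\lambda=A_\lambda+\kappa_\lambda h(\eta)$ and $D_\psi=D_{\lambda_\psi}$. Then \eqref{bound} becomes
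\begin{equation}\label{var}
s^2(\psi)=\Var\varphi_\psi+\E[\sigma'(\eta)D_\psi^2]<\infty .
\end{equation}
These objects are computed at the limit $\eta$. We write $\psi_n$, $\beta_n$, $S_n$, and so on, for the parameters under $\eta_n$.

\begin{theorem}\label{clt}
Assume \emph{(M)}, \emph{(FG)} and $\beta\ne0$. Let $p=p_n$ be a deterministic sequence such that
\begin{equation}\label{grid}
p\to\infty,\qquad p/\sqrt n\to0,\qquad \sqrt{n\tau_p}/p\to0 .
\end{equation}
Then each estimator in \eqref{est} satisfies
\begin{equation}\label{linear}
\sqrt n(\hat\psi-\psi_n)=\sqrt n(P_n-P)\big[\varphi_\psi+(Y-\sigma(\eta_n))D_\psi\big]+o_P(1)\ \Rightarrow\ s(\psi)N .
\end{equation}
Moreover, $\sqrt n(\hat\beta-\beta_n)$ converges in law in $C[0,1]$ to a centred Gaussian process, jointly with the other three estimators.
\end{theorem}

\begin{proof}
Put $\Delta=(\Delta_V,\Delta_\tau)=\hat\vt-\vt_*$. Choose $\rho_n$ with $\sqrt{p/n}=o(\rho_n)$ and $\rho_n^2=o(n^{-1/2})$. Let $E_n$ be the event that a maximizer exists and $\|\Delta\|\le\rho_n$. By Theorem~\ref{rate}, $\mathbb P(E_n)\to1$.

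Consider a random term $R_n(F)$, indexed by an element $F$ of a normed space. We call it \emph{regular} if $\|1_{E_n}\sqrt nR_n(F)\|_r\le C_r\|F\|$ for all $r$ and $F$. We call it \emph{negligible} if $C_r$ can be replaced by a sequence tending to zero. For a term without an index, read $\|F\|=1$. The symbol $\simeq$ denotes equality up to a negligible term.

The product of two regular terms is negligible. So are the terms bounded in Lemma~\ref{emp} with $\rho=\rho_n$, and the errors in \eqref{ap1} and \eqref{ap2}. By (M) and the Marcinkiewicz--Zygmund inequality, $(P_n-P)[FH]$ is regular in $F\in\A$ whenever $H$ is a nonrandom function of $(X,Y)$ whose moments are bounded in $n$.

\medskip
\emph{Step 1: the likelihood equations.} For $u,u'\in\A\times\R$, define
\[
\dot\Lambda_\vt(u)=(Y-q(\vt))\,\nabla g(\vt)\cdot u,\qquad
I_n(u,u')=\E\big[q_*(1-q_*)(\nabla g(\vt_*)\cdot u)(\nabla g(\vt_*)\cdot u')\big].
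\]
For large $n$ we have $|\hat\tau|<1$ on $E_n$. Hence $P_n\dot\Lambda_{\hat\vt}(u)=0$ for all $u\in\A_p\times\R$. Lemma~\ref{emp} gives $(P_n-P)\dot\Lambda_{\hat\vt}(u)\simeq(P_n-P)\dot\Lambda_{\vt_*}(u)$. Also,
\[
P\dot\Lambda_{\hat\vt}(u)=P[(Y-q_*)\nabla g(\hat\vt)\cdot u]-P[(q(\hat\vt)-q_*)\nabla g(\hat\vt)\cdot u].
\]
The first term on the right is negligible by \eqref{ap1}, since $\nabla g(\hat\vt)\cdot u$ is a function of $X(T_p)$. By Lemma~\ref{link} and (M), the term being subtracted is $I_n(\Delta,u)+O(\|\Delta\|^2\|u\|)$. Therefore
\begin{equation}\label{score}
I_n(\Delta,u)\simeq(P_n-P)\dot\Lambda_{\vt_*}(u),\qquad u\in\A_p\times\R .
\end{equation}

\emph{Step 2: linear forms of the error.} By Lemma~\ref{link}, (M) and H\"older's inequality,
\[
|I_n(u,u')-I(u,u')|\le C\|\vt_*-(\eta,0)\|\,\|u\|\,\|u'\|.
\]
So the forms $I_n$ are uniformly coercive for large $n$. Given a bounded linear form $\lambda_n$ on $\A\times\R$, let $u_n\in\A_p\times\R$ satisfy $I_n(\cdot,u_n)=\lambda_n$ on $\A_p\times\R$. Then $\|u_n\|\le C\|\lambda_n\|$, and \eqref{score} shows that $\lambda_n(\Delta)$ is regular.

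Suppose also that $\lambda_n\to\lambda$ in norm. Put $\bar u_n=(\Pi_pA_\lambda,\kappa_\lambda)$, which tends to $u_\lambda$, and $d_n=u_n-\bar u_n$. Then
\[
c\|d_n\|^2\le I_n(d_n,d_n)=(\lambda_n-\lambda)(d_n)+I(d_n,u_\lambda)-I_n(d_n,\bar u_n)\le o(1)\|d_n\| .
\]
Thus $u_n\to u_\lambda$, and $\dot\Lambda_{\vt_*}(u_n)-(Y-\sigma(\eta_n))D_\lambda\to0$ in $L^2$. By \eqref{score},
\begin{equation}\label{forms}
\lambda_n(\Delta)=P_n[(Y-\sigma(\eta_n))D_\lambda]+o_P(n^{-1/2}).
\end{equation}

\emph{Step 3: the scalar parameters.} Lemma~\ref{emp}, Taylor's formula and \eqref{ap1} with $j=1$ give
\begin{align*}
\hat\beta_0-\beta_{0,n}&\simeq(P_n-P)V_*+P\Delta_V,\\
\hat S-S_n&\simeq(P_n-P)\partial_xq(\vt_*)+P[\nabla\partial_xq(\vt_*)\cdot\Delta].
\end{align*}
Both expressions are regular. Since $\nabla\partial_xq(x,0)=(\sigma''(x),\frac12\sigma'''(x))$, formula \eqref{forms} proves \eqref{linear} for $\beta_0$ and $S$. As $S_n\to S>0$, we may add the condition $\hat S\ge S/2$ to $E_n$.

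The term $P_n\Delta_V$ is regular too. For centred $F\in\A$, Lemma~\ref{emp} therefore gives
\begin{equation}\label{cov}
\Cov_n(F,\Delta_V)\simeq P[F\Delta_V].
\end{equation}
With $\xi$ as in Lemma~\ref{emp}, the expected squared Frobenius norm of $P_n\xi\xi^\top-\mathrm{Id}$ is $O(p^2/n)=o(1)$. Hence $\Var_n\Delta_V=O_P(\rho_n^2)=o_P(n^{-1/2})$. Since $v_n=\Var V_*+\tau_p$,
\[
\hat v-v_n=(\Var_nV_*-\Var V_*)+2P[(V_*-\E V_*)\Delta_V]+\Delta_\tau+o_P(n^{-1/2}).
\]
Now \eqref{forms} proves \eqref{linear} for $v$.

\medskip
\emph{Step 4: the slope.} We first show that the residuals recover the part of $\beta_n$ missed by the grid. For $F\in\A$, Lemma~\ref{emp}, Taylor's formula and \eqref{ap2} give
\begin{gather*}
P_n[F(Y-q(\hat\vt))]\simeq S_n\E[FZ]+R_n(F),\\
R_n(F)=(P_n-P)[F(Y-q_*)]-P[F\,\nabla q(\vt_*)\cdot\Delta].
\end{gather*}
The term $R_n(F)$ is regular by Step 2. For fixed $F$, the forms $u\mapsto P[F\,\nabla q(\vt_*)\cdot u]$ converge in norm to $\lambda=I(\cdot,(F,0))$, for which $D_\lambda=F$. By \eqref{forms}, the two parts of $R_n(F)$ cancel to first order, so $R_n(F)=o_P(n^{-1/2})$. Taking $F=1$ shows that $P_n(Y-q(\hat\vt))$ is regular.

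For centred $F\in\A$, let $\hat\beta[F]$ be the expression for $\hat\beta(t)$ in \eqref{est} with $F$ in place of $X(t)$. Its target is $\beta_n[F]=\E[FV_*]+\E[FZ]$. The preceding display and \eqref{cov} give
\begin{align*}
\hat\beta[F]-\beta_n[F]\simeq{}&\big(\Cov_n(F,V_*)-\Cov(F,V_*)\big)+P[F\Delta_V]\\
&+R_n(F)/\hat S+(S_n/\hat S-1)\,\E[FZ].
\end{align*}
The last term is negligible, because $\hat S-S_n$ is regular and $\|Z\|\to0$. The other terms are regular. Taking $F=X(t)-m(t)$ and using \eqref{forms} proves \eqref{linear} for $\beta(t)$.

\medskip
\emph{Step 5: convergence in law.} Lyapunov's theorem gives joint asymptotic normality of any finite set of the estimators, with variances \eqref{var}. The regularity shown in Step 4, applied to a centred increment of $X$, gives
\[
\big\|1_{E_n}\sqrt n\big((\hat\beta-\beta_n)(t)-(\hat\beta-\beta_n)(s)\big)\big\|_r\le C_r|t-s|^\alpha .
\]
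With $r>1/\alpha$, Kolmogorov's criterion yields tightness in $C[0,1]$.
\end{proof}

\head{Comments on Theorem \ref{clt}}

The usual sieve argument needs the squared approximation error $\tau_p$ to be $o(n^{-1/2})$, which is a smoothness assumption. In \eqref{grid}, $\tau_p$ is replaced by $\sqrt{\tau_p}/p$. As $\tau_p\to0$ for every $\beta\in\mathcal H(K)$, condition \eqref{grid} holds whenever $p/\sqrt n$ tends to zero slowly enough. The next section uses $\hat\tau$ to find how slowly.

\section{The choice of the grid: an optimal estimator}\label{sec:practice}

The complete procedure is as follows.
\begin{enumerate}
\item Set aside $\lceil n^{3/4}\rceil$ observations. Maximize the modified likelihood on them, using the largest power of two $p_0\le n^{1/4}$. Call the resulting variance parameter $\tilde\tau$.
\item Put $\epsilon=(|\tilde\tau|+n^{-1/8})^{1/4}$, and let $\hat p$ be the largest power of two not exceeding $\epsilon\sqrt n$.
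\item Compute \eqref{est} from the remaining observations, with $p=\hat p$.
\end{enumerate}

\begin{theorem}\label{main}
Assume \emph{(M)} and \emph{(FG)}, and let $\beta$ be any nonzero element of $\mathcal H(K)$. The estimators just defined satisfy all the conclusions of Theorem~\ref{clt}. In particular,
\[
\sup_{t\in[0,1]}|\hat\beta(t)-\beta(t)|=O_P(n^{-1/2}).
\]
Moreover, for every finite linear combination $\psi$ of the parameters \eqref{params}, every loss $\ell$, every $M$ and every $\delta_n\to0$,
\[
\sup_{Q\in\mathcal N_n(M,\delta_n)}\Big|\E_Q\,\ell\big(\sqrt n(\hat\psi-\psi(Q))\big)-\E\,\ell(s(\psi)N)\Big|\longrightarrow0 .
\]
Thus the lower bound of Theorem~\ref{lower} is attained, and $s^2(\psi)$ is the exact local asymptotic minimax variance.
\end{theorem}

\begin{proof}
Let $\eta_n\to\eta$. By Theorem~\ref{rate}, $\tilde\tau-\tau_{p_0}=O_P(n^{-1/4})$. Hence $\epsilon\to0$ in probability, and $\tau_{p_0}\le\epsilon^4$ with probability tending to one. We always have $\hat p\ge p_0$, and so $\tau_{\hat p}\le\tau_{p_0}$. With probability tending to one, therefore,
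\[
\hat p/\sqrt n\le\epsilon,\qquad \sqrt{n\tau_{\hat p}}/\hat p\le2\epsilon .
\]
It follows that there is a deterministic $\epsilon_n\to0$ such that $\hat p$ lies, with probability tending to one, in
\[
\mathcal P_n=\{p\ge p_0:\ p/\sqrt n\le\epsilon_n,\ \sqrt{n\tau_p}/p\le\epsilon_n\}.
\]
Theorem~\ref{clt} applies to every sequence $p_n\in\mathcal P_n$, so its conclusions hold uniformly over $\mathcal P_n$. The remaining $n-o(n)$ observations are independent of $\hat p$. Conditioning on $\hat p$ proves the first claim.

For the second claim, take any $Q_n\in\mathcal N_n(M,\delta_n)$, with predictor $\eta_n$ and density $1+k_n/\sqrt n$ for $X$. Along a subsequence, $\E k_n^2$ converges and $\E[k_n\varphi_\psi]$ tends to some $c_2$. Compare $Q_n$ with the law that has the same predictor and $k_n=0$. The log-likelihood ratio of the sample is $\sqrt nP_nk_n-\frac12\E k_n^2+o_P(1)$. By \eqref{linear} and Le Cam's third lemma \cite[Ch.~6]{vdV},
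\[
\sqrt n(\hat\psi-\psi_n)\Rightarrow c_2+s(\psi)N\quad\text{under }Q_n .
\]
On the other hand, \eqref{params} gives $\sqrt n(\psi(Q_n)-\psi_n)\to c_2$. Subtracting the two completes the proof.
\end{proof}

\head{Comments on Theorem \ref{main}}

The theorem bears on the question, raised in \cite{BBC}, of how many impact points to retain. For a fixed finite set $T$ with invertible covariance matrix $\Sigma_T$, the variance of the part of $\eta$ that $T$ misses is $v-\beta(T)^\top\Sigma_T^{-1}\beta(T)$. Substituting \eqref{est} and the sample covariance estimates this quantity at rate $\sqrt n$. So one can measure how much signal a selection leaves out, even though that signal cannot itself be recovered at any uniform rate. For Gaussian $X$, the Bayes misclassification probability is a smooth function of $(\beta_0,v)$, so it too is estimated at rate $\sqrt n$.

\begin{remark}\normalfont
Condition (FG) cannot be replaced by mere equivalence to a Gaussian measure. Let $\mathbb P(Y=1)=\frac12$ and $X=B+Y\mu$, with $B$ a Brownian motion independent of $Y$ and $\mu$ in its Cameron--Martin space. Model \eqref{model} holds, and \eqref{params} gives $\beta=(1+|\dot\mu|_2^2/4)\mu$. (Our $K$ is the unconditional covariance. With the within-class covariance used in \cite[Theorem 1]{BBC}, the slope would be $\mu$.)

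For an orthonormal sequence $e_j$, the law of the sample under $\mu+\delta e_j$ converges setwise to its law under $\mu$. Meanwhile, $\beta(1)$ converges to its value at $\mu$ plus $\delta^2\mu(1)/4$. Suppose that an estimator of $\beta(1)$ were root-$n$ consistent at every $\mu$. By Baire's theorem, there would be a constant $C$ and a ball of values of $\mu$ on which its error exceeds $C/\sqrt n$ with probability at most $1/4$, for all $n$. At an interior point with $\mu(1)\ne0$, this contradicts the two limits above.
\end{remark}

The results are asymptotic, and they rely on the link being exactly logistic. They are not uniform near $\beta=0$: for Gaussian $X$, \eqref{gap} shows that $s(v)\to\infty$ as $\beta\to0$. Finally, when $\W$ contains nonconstant variables, Theorem~\ref{lower} still applies, but we do not know whether its bound can be attained.

\end{document}
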